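\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Round}{Round}
\allowdisplaybreaks

\title{Bounded Penalties Suffice for\\ Feasible Gromov--Wasserstein Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
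Single-loop Gromov--Wasserstein (GW) solvers replace the projection onto the transport polytope by one row and one column normalization. In the Bregman alternating projected gradient method (KL-BAPG), this leaves a marginal error of order $1/\rho$ at penalty $\rho$. Zhang and Uribe remove the error by sending $\rho$ to infinity. They obtain an $O(1/\log N)$ bound on a weighted squared residual and, under an assumption on the trajectory, one stationary accumulation point. We show that the penalty need not diverge. Our method adds one multiplier vector to the alternating normalizations and keeps every update in closed form. For every quadratic objective, including every GW and fused GW problem, and every sufficiently large \emph{fixed} penalty, the whole sequence converges to an exactly feasible stationary point. The averaged iterate has marginal error $O(1/N)$ and, after rounding, Frank--Wolfe gap $O(1/N)$. An explicit rule for the penalty gives the same conclusions without knowledge of the threshold, and the penalty it produces stays bounded. No convexity, strict complementarity, isolation of stationary points, or control of the projective diameter is required. The main tool is a Hardy-type inequality for perturbed entropic gradient flows of indefinite quadratic forms, valid uniformly up to the boundary.
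\end{abstract}

\section{Introduction}

The Gromov--Wasserstein (GW) problem seeks a coupling of two distributions that distorts their pairwise relations as little as possible \citep{memoli2011,peyre2016}. In the discrete case it is a nonconvex quadratic program over the transport polytope. Most solvers call a transport routine or an iterative projection at every step \citep{solomon2016,xu2019,liang2026}. When the projections are exact or sufficiently accurate, convergence of the whole sequence is known in both Euclidean geometry \citep{liang2026} and Kullback--Leibler (KL) geometry \citep{chenso2026,chenfanso2026}.

KL-BAPG \citep{li2023} dispenses with the inner routine. It alternates multiplicative gradient updates with row and column normalizations, using the step $1/\rho$. Its fixed points violate the marginal constraints by $O(1/\rho)$. \citet{zhanguribe2026} restore feasibility with A-KL-BAPG, which increases $\rho$ so that the projective diameter of the coupling grows at most logarithmically. They prove a best-iterate $O(1/\log N)$ bound for a weighted squared residual. Assuming a sign condition on the limiting residuals, they also obtain a stationary accumulation point. Their guard can restrict the sum of the first $N$ steps to $O(\log N)$, and they leave open full-sequence convergence and a weakening of the sign condition.

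In that approach, feasibility is paid for with a vanishing step. This paper asks whether the payment is necessary. Can one row and one column normalization per gradient step reach an exact stationary point of GW when the step does not vanish?

The natural device is a Lagrange multiplier \citep{hestenes1969}, and several transport algorithms carry some form of dual memory. Bregman ADMM has an ergodic rate for convex problems \citep{wang2014} and has been applied to GW \citep{xu2020}. IPOT \citep{xie2020} and its GW counterpart BPG-S \citep{xu2019} reuse the previous Sinkhorn scaling; see \citet{chin2026} for a momentum interpretation. For linear costs, the bias of annealed Sinkhorn can be reduced \citep{chizat2024} or removed \citep{lipinski2026}. These analyses do not cover a single sweep with a nonconvex objective. Yet in the real-graph experiments of \citet{zhanguribe2026}, the heuristic BPG-S has much smaller marginal and stationarity errors than A-KL-BAPG, which suggests that dual memory deserves a theory.

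The closest nonconvex theory is Euclidean. The smoothed proximal augmented Lagrangian method of \citet{zhangluo2020,zhangluo2022} works with constant parameters. It relies on a slowly moving proximal center and on polyhedral error bounds. Multiplicative updates admit no comparable bound on the distance to stationarity, because they can be arbitrarily slow near nonstationary boundary points \citep{chen2024}. Sinkhorn scaling also loses its contraction as the coupling approaches a permutation. A proof at a fixed penalty must handle both effects together.

Our contributions are as follows.
\begin{itemize}
\item \textbf{Exact feasibility with a bounded penalty.} We introduce Multiplier KL-BAPG (M-KL-BAPG), which uses one gradient and two normalizations per iteration. On every instance its marginal error vanishes at every sufficiently large fixed penalty. With an explicit update rule, the penalty may start at any positive value and still remains bounded.
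\item \textbf{An $O(1/N)$ rate and full-sequence convergence.} The rounded average of the iterates has Frank--Wolfe gap $O(1/N)$. If the limiting penalty exceeds an explicit bound, the iterates and the multipliers converge to a KKT pair. Nothing is assumed about the trajectory or the stationary set.
\item \textbf{A Hardy inequality for entropic flows.} Along a perturbed entropic gradient flow of any quadratic form, the time integral of the form is controlled by the \emph{square} of the perturbation. This estimate takes the place of the missing error bound.
\end{itemize}

\section{Problem Formulation, Algorithm Design and Main Results}

Fix positive probability vectors $\mu\in\R^n$ and $\nu\in\R^m$, and put
\[
\cC_1=\{\pi\ge0:\pi\one_m=\mu\},\qquad
\cC_2=\{\pi\ge0:\pi^\top\one_n=\nu\},\qquad
\cC=\cC_1\cap\cC_2 .
\]
We minimize an arbitrary quadratic polynomial $F$ over $\cC$. The main example is
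\begin{equation}\label{eq:gw}
F(\pi)=-\operatorname{Tr}(D_X\pi D_Y\pi^\top)+\ip{M}{\pi},
\end{equation}
which is GW for $M=0$ and fused GW otherwise. Let $L$ satisfy $\|\nabla F(x)-\nabla F(y)\|_\infty\le L\|x-y\|_1$, where all norms are entrywise. For \eqref{eq:gw} one can take $L=2\|D_X\|_\infty\|D_Y\|_\infty$.

Write $D(x,y)=\sum_i(x_i\log(x_i/y_i)-x_i+y_i)$ for the KL divergence. Let $\cT$ be the space of matrices with zero row and column sums. Its orthogonal complement consists of the matrices $a\oplus b=(a_i+b_j)_{ij}$. We measure infeasibility and nonstationarity by
\[
r_{\rm feas}(\pi)=\|\pi\one_m-\mu\|_1+\|\pi^\top\one_n-\nu\|_1,
\qquad
\gap(z)=\max_{y\in\cC}\ip{\nabla F(z)}{z-y}\quad(z\in\cC).
\]
The Frank--Wolfe gap vanishes exactly at the stationary points, that is, where $0\in\nabla F(z)+\mathcal N_{\cC}(z)$. We use the closed-form rounding map of \citet[Lemma~7]{altschuler2017}. It sends a nonnegative matrix $\pi$ to $\Round(\pi)\in\cC$ with
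\begin{equation}\label{eq:round}
\|\Round(\pi)-\pi\|_1\le2\,r_{\rm feas}(\pi).
\end{equation}

\subsection{Algorithm Design}

Algorithm~\ref{alg:main} maintains a row-feasible matrix $\pi^t$, a column-feasible matrix $w^t$, and a vector $v^t$ that accumulates the column errors. We denote the step by $\alpha_t=1/\rho_t$.

\begin{algorithm}[ht]
\caption{Multiplier KL-BAPG}\label{alg:main}
\begin{algorithmic}[1]
\Require positive $\pi^0\in\cC_1$, multiplier $v^0\in[-\frac1{16},\frac1{16}]^m$, penalty $\rho_0>0$, gain $\beta\ge0$
\State $c^0\gets(\pi^0)^\top\one_n$; \quad $w^0_{ij}\gets\nu_j\pi^0_{ij}/c^0_j$
\For{$t=0,1,2,\ldots$}
\State $z_{ij}\gets w^t_{ij}\exp\bigl(v^t_j-\nabla F(\pi^t)_{ij}/\rho_t\bigr)$
\State $\pi^{t+1}_{ij}\gets\mu_iz_{ij}/\sum_\ell z_{i\ell}$ \Comment{row normalization}
\State $c^{t+1}\gets(\pi^{t+1})^\top\one_n$; \quad $w^{t+1}_{ij}\gets\nu_j\pi^{t+1}_{ij}/c^{t+1}_j$ \Comment{column normalization}
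\State $\widetilde v_j\gets v^t_j+1-c^{t+1}_j/\nu_j$; \quad $v^{t+1}_j\gets\max\{-\frac1{16},\min\{\frac1{16},\widetilde v_j\}\}$ \Comment{multiplier}
\State $\delta^t\gets\nu\odot(v^{t+1}-\widetilde v)$; \quad $d_t\gets D(\pi^{t+1},w^t)+D(w^{t+1},\pi^{t+1})+\|\delta^t\|_1$
\State $\rho_{t+1}\gets\rho_t+\beta d_t$ \Comment{$\beta=0$ gives a fixed penalty}
\EndFor
\end{algorithmic}
\end{algorithm}

The passage from $\pi^t$ to $\pi^{t+1}$ is one entropic mirror step on $\cC_1$ for the augmented Lagrangian
\[
F(\pi)-\rho_t\ip{v^t}{\pi^\top\one_n-\nu}+\rho_tD(\pi^\top\one_n,\nu).
\]
Confining a multiplier to a box is a standard safeguard \citep{andreani2007}. The vector $\delta^t$ records its effect:
\begin{equation}\label{eq:integrator}
c^{t+1}-\nu=\nu\odot(v^t-v^{t+1})+\delta^t .
\end{equation}
An iteration costs one gradient and $O(nm)$ further operations. A cycle of KL-BAPG costs two gradients.

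\subsection{Main Results}

Define the averaged iterate, the residual and its weighted norm by
\[
\bar\pi^N=\frac{\sum_{t<N}\alpha_t\pi^t}{\sum_{t<N}\alpha_t},\qquad
R_t=\rho_t(\log w^t-\log w^{t+1}),\qquad
\|U\|_{M_t}^2=\sum_{i,j}\min\{w^t_{ij},w^{t+1}_{ij}\}U_{ij}^2 .
\]
The norm is the one used by \citet{zhanguribe2026}. The matrix $R_t$ lies in $\nabla F(\pi^t)+\cT^\perp$ and plays the role of their corrected residual.

\begin{theorem}[Bounded penalty, feasibility and rate]\label{thm:rate}
For every quadratic $F$ and all positive marginals there is $\rho_\star=\rho_\star(F,\mu,\nu)<\infty$ with the following property. Suppose that $\rho_0\ge\rho_\star$ or $\beta>0$. Then, for every initialization of Algorithm~\ref{alg:main}:
\begin{enumerate}
\item $\sum_td_t<\infty$, the penalty has a finite limit $\rho_\infty$, and
\[
\sum_{t}\bigl(r_{\rm feas}(\pi^t)^2+r_{\rm feas}(w^t)^2+\|R_t\|_{M_t}^2\bigr)<\infty;
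\]
\item $r_{\rm feas}(\bar\pi^N)=O(1/N)$ and $\gap(\Round(\bar\pi^N))=O(1/N)$.
\end{enumerate}
\end{theorem}

The first part gives $\min_{t<N}\|R_t\|_{M_t}^2=o(1/N)$, in place of $O(1/\log N)$. A weighted residual can be small near a nonstationary boundary point, whereas the gap in the second part cannot. The hidden constants depend on the instance, the parameters and the initialization.

\begin{theorem}[Full-sequence convergence]\label{thm:conv}
In the setting of Theorem~\ref{thm:rate}, suppose that $\rho_\infty>L\min\{n,m\}$. Then $\pi^t$ and $w^t$ converge to the same stationary point $x^\star\in\cC$. Moreover, $v^t$ converges, and $R_t$ converges to a matrix $R^\star$ with
\[
R^\star\in\nabla F(x^\star)+\cT^\perp,\qquad R^\star\ge0,\qquad R^\star\odot x^\star=0 .
\]
\end{theorem}

Thus nonnegativity of the limiting residual, which is a hypothesis for A-KL-BAPG, is a conclusion here. Since $\rho_\infty\ge\rho_0$, the two theorems combine as follows.

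\begin{corollary}
Consider any GW or fused GW instance \eqref{eq:gw}. Run Algorithm~\ref{alg:main} either with a sufficiently large fixed penalty, or with any $\beta>0$ and any $\rho_0>2\min\{n,m\}\|D_X\|_\infty\|D_Y\|_\infty$. Then the steps stay bounded away from zero, the iterates converge to a stationary point of the original problem, and the rates of Theorem~\ref{thm:rate} hold.
\end{corollary}

\section{Convergence Analysis}\label{sec:analysis}

In this section the steps $\alpha_t$ form any positive nonincreasing sequence with $\sum_t\alpha_t=\infty$. Constants $C$ and $c$ are positive and depend only on $(F,\mu,\nu)$. Constants $K$ may also depend on the initialization and the step sequence, but never on time. All may change from line to line.

On matrices of total mass one, $F$ agrees with a quadratic form. We therefore write
\[
F(x)=\tfrac12\ip{x}{Qx}
\]
with $Q$ a symmetric operator. On such matrices, $Qx$ differs from the original gradient by a constant matrix, which the row normalization removes. For the same reason, subtracting a constant from $F$ changes $Q$ but not the iterates.

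The first proposition is an energy identity of the kind used for convex Bregman ADMM \citep{wang2014}. Put $\ip ab_\nu=\sum_j\nu_ja_jb_j$ and $\|a\|_\nu^2=\ip aa_\nu$.

\begin{proposition}\label{prop:energy}
There are numbers $e_t\in[d_t/16,d_t]$ such that, for all $y\in\cC$,
\begin{equation}\label{eq:energy}
D(y,w^{t+1})+\tfrac12\|v^{t+1}\|_\nu^2+e_t
=D(y,w^t)+\tfrac12\|v^t\|_\nu^2+\alpha_t\ip{Q\pi^t}{y-\pi^{t+1}} .
\end{equation}
\end{proposition}

Let $s_t=\sum_{k<t}\alpha_k$, and set $p(s)=\pi^t$ on $[s_t,s_{t+1})$. Define
\begin{equation}\label{eq:defs}
Z(s)=\int_0^sp,\qquad
\cE(s)=\sum_{t:\,s_t\le s}e_t,\qquad
H(s)=-\min_{y\in\cC}\bigl\{\ip{QZ(s)}{y}+D(y,w^0)\bigr\}.
\end{equation}
We call the minimizer $x(s)$ the \emph{shadow}. It is used only in the analysis. The shadow is feasible, and it follows the entropic gradient flow of $F$ with gradient error $Q(p-x)$. The next result is our main estimate for such flows. Here $|\cdot|$ is the Euclidean norm.

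\begin{proposition}[Hardy inequality]\label{prop:hardy}
Let $\cL\subset\R^k$ be a subspace and $Q$ a symmetric $k\times k$ matrix. There is a constant $C(\cL,Q)$ with the following property. Let $x:[0,s]\to\cL\cap\R^k_{++}$ be Lipschitz, let $\zeta$ be bounded and measurable, and suppose that
\begin{equation}\label{eq:flow}
\dot x/x+Qx+\zeta\in\cL^\perp\quad\text{almost everywhere}.
\end{equation}
Then every Lipschitz function $\chi$ with $\chi(0)=\chi(s)=0$ satisfies
\[
\Bigl|\int_0^s\chi^2\ip{x}{Qx}\Bigr|\le C(\cL,Q)\int_0^s\bigl(\dot\chi^2+\chi^2|\zeta|^2\bigr).
\]
\end{proposition}

For $k=1$, $Q=1$ and $\zeta=0$, the solutions are $x(\tau)=1/(\tau+\tau_0)$, and the statement is the classical Hardy inequality. The constant does not depend on how small the entries of $x$ become.

Let $\cV$ be the set of values $F(z)$ at points $z\in\cC$ such that $z\odot R=0$ for some $R\in Qz+\cT^\perp$. This set is finite (Lemma~\ref{lem:values}). Call a run \emph{settled} if $e_t$ and $V_t:=\min_{y\in\cC}D(y,w^t)$ are bounded, and a single $F^\star\in\cV$ is a nearest point of $\cV$ to $F(x(s))$ for all large $s$.

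\begin{proposition}\label{prop:settle}
If $\alpha_0\le c$, the run is settled and $\cE(s)\le K+C\alpha_0s$. A run with $\sum_te_t<\infty$ is settled for any $\alpha_0$.
\end{proposition}

For a settled run we subtract $F^\star$ from $F$, so that $F^\star=0$. Only finitely many operators $Q$ arise in this way, so the constants $C$ can be chosen for all of them at once. With this normalization put
\[
z(s)=\Round(Z(s)/s),\qquad \phi(z)=\max_{y\in\cC}\ip{-Qz}{y},
\qquad\text{so that}\quad\gap(z)=2F(z)+\phi(z).
\]

\begin{proposition}\label{prop:balance}
For a settled run and $s\ge1$, the following hold with $\Xi(s)=K+C\alpha_0\cE(s)$:
\begin{gather}
|H(s)-\cE(s)|\le\Xi(s),\label{eq:b1}\\
s\,r_{\rm feas}(Z(s)/s)\le\Xi(s),\qquad s\,\phi(z(s))\le H(s)+\Xi(s),\label{eq:b2}\\
\int_0^sH\le-s^2F(z(s))+s\,\Xi(s).\label{eq:b3}
\end{gather}
\end{proposition}

\begin{proposition}\label{prop:finite}
There is $\alpha_\star=\alpha_\star(F,\mu,\nu)>0$ such that $\alpha_0\le\alpha_\star$ implies $\sum_td_t<\infty$.
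\end{proposition}

\paragraph{Proof Sketch for Theorems \ref{thm:rate} and \ref{thm:conv}.}
A direct estimate in \eqref{eq:energy} gives only $\cE(s)=O(\alpha_0s)$, which corresponds to the familiar $O(1/\rho)$ floor. Because $F$ is quadratic, the summed identity equates $\cE$ with $H+2\int F(x)$, up to bounded and second-order terms. The Hardy inequality shows that this integral is itself of second order, which gives \eqref{eq:b1}. By \eqref{eq:b3}, continued dissipation then pushes the objective at the averaged iterate below the level $F^\star$. Such a deficit forces a much larger Frank--Wolfe gap, and by \eqref{eq:b1} and \eqref{eq:b2} a large gap requires still more dissipation. Hence $\cE$ is either bounded or grows superlinearly, and the direct estimate excludes the second case. The rates follow from Proposition~\ref{prop:balance}. This use of the average is suggested by the link between time-averaged replicator dynamics and best-response dynamics \citep{hofbauer2009}. For Theorem~\ref{thm:conv}, we show that an accumulation point with the fewest zero entries is the limit. The proofs are in Appendix~\ref{app:proofs}.

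\subsection{Discussion on Penalty Schedules}

\textbf{Fixed penalty without a multiplier.} The floor already appears for $n=1$ and $F(\pi)=\ip M\pi$. If $v^t$ is held at zero, then $\pi^t$ is proportional to $\nu\odot e^{-M/\rho}$ for every $t\ge1$. Its marginal error has exact order $1/\rho$ unless $M$ is constant.

\textbf{Self-tuning penalty.} The threshold $\rho_\star$ comes partly from compactness arguments, and we give no formula for it. The rule with $\beta>0$ does not need one. If its penalty diverged, it would pass the threshold, and Proposition~\ref{prop:finite} would make the remaining increments summable.

\textbf{Reused scalings.} BPG-S corresponds to replacing $1-c_j/\nu_j$ by $\log(\nu_j/c_j)$, removing the box, and evaluating the gradient at $w^t$. Our proof uses the box. It also uses \eqref{eq:integrator} for the point at which the gradient is evaluated. The theorems therefore concern Algorithm~\ref{alg:main}, and we make no claim about unmodified BPG-S or A-KL-BAPG.

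\section{Conclusion}

The feasibility floor of alternating KL projections can be removed without a vanishing step. With one multiplier vector, a single normalization sweep per gradient converges to an exact stationary point of every quadratic transport problem, and the averaged iterate attains an $O(1/N)$ rate. The results are theoretical, and we have not tested the method numerically. Explicit bounds on $\rho_\star$ and on the rate constants, a last-iterate rate, and an extension beyond quadratic objectives remain open.

\begin{thebibliography}{99}\small
\bibitem[Altschuler et~al.(2017)]{altschuler2017} J.~Altschuler, J.~Weed, and P.~Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. \emph{NeurIPS}, 2017.
\bibitem[Andreani et~al.(2007)]{andreani2007} R.~Andreani, E.~G. Birgin, J.~M. Mart\'inez, and M.~L. Schuverdt. On augmented Lagrangian methods with general lower-level constraints. \emph{SIAM J. Optim.}, 18, 2007.
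\bibitem[Chen et~al.(2026)]{chenfanso2026} H.~Chen, J.~Fan, and A.~M.-C. So. A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536, 2026.
\bibitem[Chen et~al.(2024)]{chen2024} H.~Chen, J.~Li, and A.~M.-C. So. Spurious stationarity and hardness results for Bregman proximal-type algorithms. arXiv:2404.08073, 2024.
\bibitem[Chen and So(2026)]{chenso2026} H.~Chen and A.~M.-C. So. On the iterate convergence of Bregman projected gradient method. arXiv:2608.05035, 2026.
\bibitem[Chin and Schiffer(2026)]{chin2026} S.~J.~K. Chin and M.~Schiffer. Annealed Sinkhorn with momentum: certified unregularized optimal transport in linear memory. arXiv:2609.33814, 2026.
\bibitem[Chizat(2024)]{chizat2024} L.~Chizat. Annealed Sinkhorn for optimal transport: convergence, regularization path and debiasing. arXiv:2408.11620, 2024.
\bibitem[Hestenes(1969)]{hestenes1969} M.~R. Hestenes. Multiplier and gradient methods. \emph{J. Optim. Theory Appl.}, 4, 1969.
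\bibitem[Hofbauer et~al.(2009)]{hofbauer2009} J.~Hofbauer, S.~Sorin, and Y.~Viossat. Time average replicator and best-reply dynamics. \emph{Math. Oper. Res.}, 34, 2009.
\bibitem[Li et~al.(2023)]{li2023} J.~Li, J.~Tang, L.~Kong, H.~Liu, J.~Li, A.~M.-C. So, and J.~Blanchet. A convergent single-loop algorithm for relaxation of Gromov--Wasserstein in graph data. \emph{ICLR}, 2023.
\bibitem[Liang and Yang(2026)]{liang2026} L.~Liang and L.~Yang. A provably convergent and practical algorithm for Gromov--Wasserstein optimal transport. arXiv:2605.04175, 2026.
\bibitem[Lipinski and Buze(2026)]{lipinski2026} D.~Lipinski and M.~Buze. Convergence of potential-preserving annealed Sinkhorn algorithm. arXiv:2611.30984, 2026.
\bibitem[Luo and Tseng(1992)]{luotseng1992} Z.-Q. Luo and P.~Tseng. Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem. \emph{SIAM J. Optim.}, 2, 1992.
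\bibitem[M\'emoli(2011)]{memoli2011} F.~M\'emoli. Gromov--Wasserstein distances and the metric approach to object matching. \emph{Found. Comput. Math.}, 11, 2011.
\bibitem[Peyr\'e et~al.(2016)]{peyre2016} G.~Peyr\'e, M.~Cuturi, and J.~Solomon. Gromov--Wasserstein averaging of kernel and distance matrices. \emph{ICML}, 2016.
\bibitem[Simon(1983)]{simon1983} B.~Simon. Semiclassical analysis of low lying eigenvalues, I. \emph{Ann. Inst. H. Poincar\'e A}, 38, 1983.
\bibitem[Solomon et~al.(2016)]{solomon2016} J.~Solomon, G.~Peyr\'e, V.~G. Kim, and S.~Sra. Entropic metric alignment for correspondence problems. \emph{ACM Trans. Graph.}, 35, 2016.
\bibitem[Stewart(1989)]{stewart1989} G.~W. Stewart. On scaled projections and pseudoinverses. \emph{Linear Algebra Appl.}, 112, 1989.
\bibitem[Todd(1990)]{todd1990} M.~J. Todd. A Dantzig--Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. \emph{Oper. Res.}, 38, 1990.
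\bibitem[Wang and Banerjee(2014)]{wang2014} H.~Wang and A.~Banerjee. Bregman alternating direction method of multipliers. \emph{NeurIPS}, 2014.
\bibitem[Xie et~al.(2020)]{xie2020} Y.~Xie, X.~Wang, R.~Wang, and H.~Zha. A fast proximal point method for computing exact Wasserstein distance. \emph{UAI}, PMLR 115, 2020.
\bibitem[Xu(2020)]{xu2020} H.~Xu. Gromov--Wasserstein factorization models for graph clustering. \emph{AAAI}, 2020.
\bibitem[Xu et~al.(2019)]{xu2019} H.~Xu, D.~Luo, H.~Zha, and L.~Carin. Gromov--Wasserstein learning for graph matching and node embedding. \emph{ICML}, 2019.
\bibitem[Zhang and Uribe(2026)]{zhanguribe2026} A.~Zhang and C.~A. Uribe. Adaptive Bregman alternating projections for feasible Gromov--Wasserstein learning. arXiv:2610.04264, 2026.
\bibitem[Zhang and Luo(2020)]{zhangluo2020} J.~Zhang and Z.-Q. Luo. A proximal alternating direction method of multiplier for linearly constrained nonconvex minimization. \emph{SIAM J. Optim.}, 30, 2020.
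\bibitem[Zhang and Luo(2022)]{zhangluo2022} J.~Zhang and Z.-Q. Luo. A global dual error bound and its application to the analysis of linearly constrained nonconvex optimization. \emph{SIAM J. Optim.}, 32, 2022.
\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

We keep the conventions of Section~\ref{sec:analysis}. We often use Pinsker's inequality, $\|x-y\|_1^2\le2D(x,y)$ for probability vectors.

\subsection{Weighted Projections and Quadratic Forms}

The first lemma is a form of the uniform bound on weighted projections of \citet{stewart1989} and \citet{todd1990}.

\begin{lemma}\label{lem:sign}
For each subspace $\cL\subset\R^k$ there is a constant $C_{\cL}$ with the following properties.
\begin{enumerate}
\item[(a)] Let $\mathcal A$ be a translate of $\cL$ that meets $\R^k_+$, and let $y>0$. The minimizer $y'$ of $D(\cdot,y)$ on $\mathcal A\cap\R^k_+$ satisfies $|y-y'|\le C_{\cL}\dist(y,\mathcal A)$.
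\item[(b)] Let $x>0$. The minimizer $R$ of $\sum_ix_iR_i^2$ on $g+\cL$ satisfies $|R|\le C_{\cL}|g|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Say that $h$ conforms to $u$ if $h_iu_i>0$ whenever $h_i\ne0$. The vectors conforming to $u$ form a closed cone containing $u$, and there are finitely many such cones. By compactness of the unit sphere, there is $C_{\cL}$ such that $|u|\le C_{\cL}\dist(u,\cL)$ whenever no nonzero $h\in\cL$ conforms to $u$.

In (a), take $u=y-y'$. If a nonzero $h\in\cL$ conformed to $u$, then for small $\tau>0$ the point $y'+\tau h$ would lie entrywise between $y'$ and $y$. It would be feasible and have smaller divergence. In (b), take $u=R$ and compare with $R-\tau h$.
\end{proof}

For positive $x\in\cC$ define
\[
\gamma(x)^2=\min\Bigl\{\sum_{i,j}x_{ij}R_{ij}^2:\ R\in Qx+\cT^\perp\Bigr\}.
\]
The finiteness argument in the next lemma is standard \citep{luotseng1992}.

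\begin{lemma}\label{lem:values}
The set $\cV$ is finite and nonempty, and $\dist(F(x),\cV)\le C\gamma(x)$ for all positive $x\in\cC$.
\end{lemma}

\begin{proof}
If $x,z\in\cC$, $R\in Qx+\cT^\perp$ and $R'\in Qz+\cT^\perp$, then
\begin{equation}\label{eq:trap}
F(x)-F(z)=\tfrac12\ip{R+R'}{x-z}.
\end{equation}
Hence two points in the definition of $\cV$ with the same support have the same value. So $\cV$ is finite. It contains $\min_{\cC}F$.

If the inequality fails, there are $x_k$ with $\dist(F(x_k),\cV)>k\gamma(x_k)$, and then $\gamma(x_k)\to0$. Let $R_k$ attain $\gamma(x_k)$. By Lemma~\ref{lem:sign}(b) we may assume that $x_k\to z$ and $R_k\to R'$. Then $z\odot R'=0$, so $F(z)\in\cV$. For large $k$ we have $z\le2x_k$ and $|R'|\le2|R_k|$ entrywise. Now \eqref{eq:trap} gives
\[
|F(x_k)-F(z)|\le\tfrac52\sum_{i,j}(x_k)_{ij}|(R_k)_{ij}|\le\tfrac52\gamma(x_k),
\]
a contradiction.
\end{proof}

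\begin{lemma}\label{lem:deficit}
For every symmetric $Q$ there is $\eta_0>0$ such that $F(z)\ge-\frac1{20}\max\{\phi(z),0\}$ whenever $z\in\cC$ and $\phi(z)\le\eta_0$.
\end{lemma}

\begin{proof}
Otherwise there are violating points $z_k\to z$ with $\phi(z_k)\le1/k$. Then $\phi(z)\le0$, so $\ip{Qz}{z_k}\ge0$. For large $k$ the matrix $y_k=10z_k-9z$ is nonnegative and hence belongs to $\cC$. Therefore
\[
2F(z_k)=\tfrac9{10}\ip{Qz}{z_k}+\tfrac1{10}\ip{Qz_k}{y_k}\ge-\tfrac1{10}\phi(z_k),
\]
a contradiction.
\end{proof}

\subsection{The Energy Identity and the Shadow}

\begin{proof}[Proof of Proposition~\ref{prop:energy}]
For some vector $u$ we have $\log\pi^{t+1}=\log w^t-\alpha_tQ\pi^t+u\oplus v^t$. Since $y$ and $\pi^{t+1}$ have the same row sums, the three-point identity gives
\[
D(y,\pi^{t+1})+D(\pi^{t+1},w^t)=D(y,w^t)+\alpha_t\ip{Q\pi^t}{y-\pi^{t+1}}+\ip{v^t}{c^{t+1}-\nu}.
\]
The column normalization gives $D(y,w^{t+1})=D(y,\pi^{t+1})-D(\nu,c^{t+1})$, and $D(\nu,c^{t+1})=D(w^{t+1},\pi^{t+1})$.

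Fix $j$, and put $\theta_j=c^{t+1}_j/\nu_j-1$ and $k_j=v^{t+1}_j-v^t_j$. Then $\delta^t_j=\nu_j(k_j+\theta_j)$ and
\[
\tfrac12(v_j^{t+1})^2-\tfrac12(v_j^t)^2+v^t_j\theta_j=v^{t+1}_j(k_j+\theta_j)+\omega_j,
\qquad \omega_j:=-k_j\theta_j-\tfrac12k_j^2 .
\]
By the definition of clipping, $v^{t+1}_j(k_j+\theta_j)=-|k_j+\theta_j|/16$. Thus \eqref{eq:energy} holds with
\[
e_t=D(\pi^{t+1},w^t)+D(\nu,c^{t+1})+\tfrac1{16}\|\delta^t\|_1-\sum_j\nu_j\omega_j .
\]
The number $k_j$ lies between $0$ and $-\theta_j$, and $|k_j|\le1/8$. Hence
\[
0\le\omega_j\le\min\{\theta_j^2/2,\ |\theta_j|/8\}\le\tfrac23\theta_j\log(1+\theta_j).
\]
For the last step, use the first term of the minimum when $\theta_j\le1/4$ and the second otherwise, together with $\log(5/4)>3/16$. Finally,
\[
\sum_j\nu_j\theta_j\log(1+\theta_j)=D(c^{t+1},\nu)+D(\nu,c^{t+1}),
\]
and $D(c^{t+1},\nu)\le D(\pi^{t+1},w^t)$ by the log-sum inequality. It follows that $d_t/16\le e_t\le d_t$.
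\end{proof}

Set $e_{-1}=1$. Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
\begin{gathered}
r_{\rm feas}(w^t)\le\|\pi^{t+1}-w^t\|_1\le C\sqrt{e_t},\qquad
r_{\rm feas}(\pi^t)=\|\pi^t-w^t\|_1\le C\sqrt{e_{t-1}},\\
\|\pi^{t+1}-\pi^t\|_1^2\le C(e_{t-1}+e_t).
\end{gathered}
\end{equation}
Modulo $\cT^\perp$, both $\log\pi^t$ and $\log w^t$ equal $\log w^0-QZ(s_t)$. So $x(s_t)$ is the KL projection of $w^t$ onto $\cC$, and $V_t=D(x(s_t),w^t)$.

\begin{lemma}\label{lem:coarse}
Let $E_t=V_t+\frac12\|v^t\|_\nu^2$. For arbitrary positive steps,
\[
E_{t+1}\le E_t-\tfrac12e_t+C\alpha_t^2,\qquad 1-\exp(-V_t)\le C\sqrt{e_t}.
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:sign}(a) and \eqref{eq:pinsker} give $\|x(s_t)-w^t\|_1\le C\sqrt{e_t}$, and hence $\|x(s_t)-\pi^{t+1}\|_1\le C\sqrt{e_t}$. Taking $y=x(s_t)$ in \eqref{eq:energy} yields $E_{t+1}\le E_t-e_t+C\alpha_t\sqrt{e_t}$, which implies the first bound.

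The minimizer of $D(\cdot,w^t)$ on the cone $\R_+\cC=\operatorname{span}(\cC)\cap\R_+^{n\times m}$ is $\exp(-V_t)x(s_t)$. By Lemma~\ref{lem:sign}(a) it is within $C\sqrt{e_t}$ of $w^t$. Comparing total masses gives the second bound.
\end{proof}

\begin{lemma}\label{lem:shadow}
The shadow is positive and piecewise smooth. Put $\varepsilon(s)=\|p(s)-x(s)\|_1$. On $(s_t,s_{t+1})$ we have $\varepsilon^2\le C(e_{t-1}+e_t)$ and
\begin{equation}\label{eq:shadow}
\dot x/x+Qp\in\cT^\perp,\qquad \dot H=-\ip{Qp}{x},\qquad
\frac d{ds}F(x)\le-\tfrac12\gamma(x)^2+C\varepsilon^2 .
\end{equation}
Consequently,
\begin{equation}\label{eq:L2}
\int_0^s\bigl(\varepsilon^2+\gamma(x)^2\bigr)\le K+C\alpha_0\cE(s).
\end{equation}
\end{lemma}

\begin{proof}
The minimizer in \eqref{eq:defs} is positive and satisfies $\log x-\log w^0+QZ\in\cT^\perp$. It depends smoothly on $Z$ by the implicit function theorem. Differentiating this relation and the minimum value gives the first two formulas in \eqref{eq:shadow}.

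For $s=s_t+\theta\alpha_t$, the shadow is the KL projection onto $\cC$ of $(\pi^t)^{1-\theta}\odot(\pi^{t+1})^\theta$. This matrix lies entrywise between $\pi^t$ and $\pi^{t+1}$. The bound on $\varepsilon$ now follows from Lemma~\ref{lem:sign}(a) and \eqref{eq:pinsker}.

Let $\Pi$ be the projection with kernel $\cT^\perp$ that is orthogonal for $\ip ab_x=\sum x_{ij}a_{ij}b_{ij}$. Since $\dot x\in\cT$, we have $\dot x/x=-\Pi Qp$. Also $\gamma(x)=\|\Pi Qx\|_x$. Therefore
\[
\frac d{ds}F(x)=-\ip{\Pi Qx}{\Pi Qp}_x\le-\gamma(x)^2+C\gamma(x)\varepsilon ,
\]
which gives the third formula. Integrating it, and using that $F$ is bounded on $\cC$, proves \eqref{eq:L2}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:settle}]
Suppose first that $\alpha_0$ is small. Summing Lemma~\ref{lem:coarse} gives $\cE(s)\le K+C\alpha_0s$. If $E_t\ge2$, then $V_t\ge1$ and $e_t\ge c$, so $E_t$ decreases by a fixed amount. No step increases $E_t$ by more than one. Thus $E_t\le3$ for all large $t$, and $V_t$ and $e_t$ are bounded. Summing Lemma~\ref{lem:coarse} once more and using Lemma~\ref{lem:shadow}, we find $a_0$ such that
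\[
\int_a^b\varepsilon^2\le C\alpha_0+C\alpha_0^2(b-a)\qquad(b\ge a\ge a_0).
\]
Choose $\eta>0$ so that distinct points of $\cV$ are more than $4\eta$ apart. Suppose that $\dist(F(x),\cV)\ge\eta$ throughout $[a,b]$, with $a\ge a_0$. For small $\alpha_0$, Lemma~\ref{lem:values} and \eqref{eq:shadow} give
\[
F(x(b))-F(x(a))\le\eta/2-c(b-a).
\]
So after time $a_0$, the value $F(x)$ cannot stay at distance at least $\eta$ from $\cV$ forever. Nor can it cross upward through $[f-2\eta,f-\eta]$ or $[f+\eta,f+2\eta]$ for any $f\in\cV$.

Let $F^\star$ be the least point of $\cV$ whose open $\eta$-neighborhood is visited after $a_0$. From that visit on, $F(x)\le F^\star+2\eta$. If $F(x)$ later fell below $F^\star-2\eta$, it could not return and would have to visit a lower neighborhood. Hence $|F(x)-F^\star|\le2\eta$ eventually, and the run is settled.

Now suppose that $\sum_te_t<\infty$. Then $V_t\to0$ by Lemma~\ref{lem:coarse}. By \eqref{eq:shadow} and \eqref{eq:L2}, $F(x(s))$ converges and $\gamma(x)$ is square integrable. Lemma~\ref{lem:values} shows that the limit lies in $\cV$.
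\end{proof}

\subsection{Proof of Proposition~\ref{prop:hardy}}

We use induction on $k$, the case $k=0$ being trivial. In this proof, constants depend only on $(\cL,Q)$. Write
\[
\mathcal B=\int_0^s(\dot\chi^2+\chi^2|\zeta|^2),\qquad
\ell=\dot x/x,\qquad \kappa=\sum_ix_i,\qquad \hat x=x/\kappa,\qquad g^2=\sum_i\hat x_i\ell_i^2 .
\]

\paragraph{Step 1: the normalized speed.}
Put $f=\ip x{Qx}/\kappa$ and $\bar\ell=\dot\kappa/\kappa=\ip{\hat x}{\ell}$, so that $|\bar\ell|\le g$. Testing \eqref{eq:flow} against $\hat x\in\cL$ and against $\dot x/\kappa\in\cL$ gives
\[
f=-\bar\ell-\ip{\hat x}\zeta,\qquad
\ip{\dot x}{Qx}/\kappa=-g^2-\ip{\hat x\odot\ell}{\zeta}.
\]
Hence $|f|\le g+|\zeta|$ and
\[
\dot f=2\ip{\dot x}{Qx}/\kappa-f\bar\ell\le-2g^2+\bar\ell^{\,2}+3g|\zeta|\le-g^2+3g|\zeta| .
\]
Multiplying by $\chi^2$ and integrating by parts gives
\[
\int\chi^2g^2\le\int\bigl(2|\chi\dot\chi|(g+|\zeta|)+3\chi^2g|\zeta|\bigr).
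\]
With $b=g+|\zeta|$, Young's inequality yields $\int\chi^2b^2\le C\mathcal B$.

\paragraph{Step 2: localization.}
We use a quadratic partition of unity, as in the IMS formula for Schr\"odinger operators \citep{simon1983}. On the probability simplex, normalize the functions $(\hat x_i-1/(2k))_+$ to obtain Lipschitz functions $\theta_i$ with $\sum_i\theta_i^2=1$. Put $\chi_i=\chi\,\theta_i(\hat x)$. Since $\|\frac d{ds}\hat x\|_1\le2g$, Step~1 gives
\begin{equation}\label{eq:local}
\int(\dot\chi_i^2+\chi_i^2b^2)\le C\mathcal B .
\end{equation}
It suffices to bound $|\int\chi_i^2\ip x{Qx}|$ by $C\mathcal B$ for a fixed $i$. Below, $O(b)$ and $O(b^2)$ denote bounds valid almost everywhere on $\{\chi_i\ne0\}$. On that set $\hat x_i\ge1/(2k)$, so $\ell_i=O(b)$.

\paragraph{Step 3: elimination of one coordinate.}
Let $\mathbf e_i$ be the $i$th unit vector, and define
\[
\cM=\begin{cases}\{h\in\cL:(Qh)_i=0\}&\text{if }\mathbf e_i\in\cL,\\ \cL&\text{otherwise.}\end{cases}
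\]
In the first case \eqref{eq:flow} gives $(Qx)_i=-\ell_i-\zeta_i=O(b)$. In both cases, therefore, $\dist(x,\cM)=O(b)$.

Let $P$ delete coordinate $i$. Put $\cL'=P\cM$, and fix a linear right inverse $E:\cL'\to\cM$ of $P$. A nonzero vector in $\cM\cap\ker P$ is a multiple of $\mathbf e_i$, and is then $Q$-orthogonal to all of $\cM$. So there is a symmetric matrix $Q'$ with
\[
\ip{Ph}{Q'Ph'}=\ip h{Qh'}\qquad(h,h'\in\cM).
\]

Let $y=Px$, and let $y'$ minimize $D(\cdot,y)$ on $\cL'\cap\R_+^{k-1}$. Lemma~\ref{lem:sign}(a) gives $y-y'=O(b)$. Let $x''$ be the orthogonal projection of $x$ onto $\cM$, and put $x'=x''+E(y'-Px'')$. Then
\[
x'\in\cM,\qquad Px'=y',\qquad x-x'=O(b).
\]

Let $A$ be the union of the supports of the vectors in $\cL'\cap\R_+^{k-1}$, and put $\cL''=\cL'\cap\R^A$. The minimizer $y'$ is positive on $A$ and zero elsewhere. It depends smoothly on $y$, and on $A$ it satisfies
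\begin{equation}\label{eq:orth}
\log y'-\log y\perp\cL'' .
\end{equation}
For $u\in\cL''$ let $h=Eu$. Differentiating \eqref{eq:orth} and testing \eqref{eq:flow} against $h$, we obtain
\[
\ip u{\dot y'/y'}=\ip h\ell-h_i\ell_i=-\ip u{Q'y'}-\ip h{Q(x-x')+\zeta}-h_i\ell_i .
\]
Thus $y'$ satisfies \eqref{eq:flow} in $\R^A$, with subspace $\cL''$, the restriction of $Q'$, and a bounded perturbation that is $O(b)$. Since $|A|<k$, the induction hypothesis and \eqref{eq:local} give
\begin{equation}\label{eq:ind}
\Bigl|\int\chi_i^2\ip{x'}{Qx'}\Bigr|=\Bigl|\int\chi_i^2\ip{y'}{Q'y'}\Bigr|\le C\mathcal B .
\end{equation}

\paragraph{Step 4: the first-order error is a derivative.}
Let $W=D(y',y)$. Differentiating the minimum value gives $\dot W=\ip{P\ell}{y-y'}$. Testing \eqref{eq:orth} against $y'$ gives $W=\sum_j(y_j-y_j')=O(b)$. Since $x-x'\in\cL$, equation \eqref{eq:flow} yields
\begin{align*}
\ip x{Qx}-\ip{x'}{Qx'}&=2\ip{Qx}{x-x'}+O(b^2)\\
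&=-2\ip{\ell+\zeta}{x-x'}+O(b^2)=-2\dot W+O(b^2).
\end{align*}
By integration by parts and \eqref{eq:local},
\[
\Bigl|\int\chi_i^2\dot W\Bigr|\le C\int|\chi_i\dot\chi_i|\,b\le C\mathcal B .
\]
Together with \eqref{eq:local} and \eqref{eq:ind}, this bounds $|\int\chi_i^2\ip x{Qx}|$ by $C\mathcal B$. Summing over $i$ completes the induction. \qed

\subsection{Balance Estimates and Finite Dissipation}

\begin{proof}[Proof of Proposition~\ref{prop:balance}]
We write $O(\Xi)$ for a quantity whose absolute value is at most $K+C\alpha_0\cE(s)$. Moving $s$ within one step changes $H$, $Z$ and $\cE$ by at most $K$. It changes $\int_0^sH$ and $\ip Z{QZ}$ by at most $Ks$. So it is enough to estimate these quantities at $s=s_N$.

\emph{Proof of \eqref{eq:b1}.}
Take $\cL=\operatorname{span}\cC=\cT+\R x$ and $\zeta=Q(p-x)-\ip x{Qp}\one_n\one_m^\top$. By \eqref{eq:shadow}, the matrix $\dot x/x+Qx+\zeta$ is orthogonal to $\cT$. It is orthogonal to $x$ because $x$ has constant mass one. So \eqref{eq:flow} holds, with $|\zeta|\le C(\varepsilon+|F(x)|)$.

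The run is settled with $F^\star=0$, so Lemma~\ref{lem:values} gives $|F(x)|\le C\gamma(x)$ for large $s$. Hence $\int_0^s|\zeta|^2=O(\Xi)$ by \eqref{eq:L2}. Apply Proposition~\ref{prop:hardy} with $\chi(\tau)=\min\{1,\tau,s-\tau\}$. Since $F$ is bounded and $\int\dot\chi^2\le2$, we obtain
\begin{equation}\label{eq:intF}
\int_0^sF(x)=O(\Xi).
\end{equation}

Next, sum \eqref{eq:energy} over $t<N$ with $y=x(s_N)$. As $V_N$, $v^N$ and $e_N$ are bounded,
\[
\cE(s)=-H(s)-\sum_{t<N}\alpha_t\ip{Q\pi^t}{\pi^{t+1}}+O(\Xi).
\]
With $\Delta_t=\pi^{t+1}-\pi^t$ we have
\[
\ip{Q\pi^t}{\pi^{t+1}}=\ip{Q\pi^t}{\pi^t}+F(\pi^{t+1})-F(\pi^t)-\tfrac12\ip{\Delta_t}{Q\Delta_t}.
\]
The sum of $\alpha_t(F(\pi^{t+1})-F(\pi^t))$ is bounded, by summation by parts and monotonicity of $\alpha_t$. The last term contributes $O(\Xi)$ by \eqref{eq:pinsker}. Finally,
\[
\ip p{Qp}=2\ip{Qp}x-\ip x{Qx}+\ip{p-x}{Q(p-x)}=-2\dot H-2F(x)+O(\varepsilon^2).
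\]
Therefore $\cE(s)=H(s)+2\int_0^sF(x)+O(\Xi)$, and \eqref{eq:intF} proves \eqref{eq:b1}.

\emph{Proof of \eqref{eq:b2}.}
The row sums of $Z(s)$ equal $s\mu$. Its column error is $\sum_{t<N}\alpha_t(c^t-\nu)$. Insert \eqref{eq:integrator} and sum the multiplier terms by parts. Since $\|\delta^t\|_1\le16e_t$, the column error is $O(\Xi)$. By \eqref{eq:round},
\begin{equation}\label{eq:Zz}
\|Z(s)-sz(s)\|_1=O(\Xi).
\end{equation}
The definition of $H$ gives $\ip{-QZ(s)}y\le H(s)+D(y,w^0)\le H(s)+K$ for all $y\in\cC$. Combining this with \eqref{eq:Zz} proves the bound on $\phi$.

\emph{Proof of \eqref{eq:b3}.}
Write
\begin{equation}\label{eq:gibbs}
\log w^t=\log w^0-QZ(s_t)+a^t\oplus b^t,\qquad\ip\nu{b^t}=0 .
\end{equation}
We need two bounds on $b^t$. For any columns $j,j'$, some row $i$ has $w^t_{ij}/w^t_{ij'}\le\nu_j/\nu_{j'}$. Thus $b^t_j-b^t_{j'}\le K+Cs_t$, and so $\|b^t\|_\infty\le K+Cs_t$. Also, $b^{t+1}-b^t$ is the vector $v^t+\log(\nu/c^{t+1})$ centered with respect to $\nu$. Since $D(\nu,c^{t+1})\le16e_t$ is bounded, $\|b^{t+1}-b^t\|_\infty\le K$.

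Pair \eqref{eq:gibbs} first with $x(s_t)$ and then with $\pi^t$. This gives
\begin{align*}
H(s_t)+V_t&=-\ip{a^t}\mu\\
&=D(\pi^t,w^t)-D(\pi^t,w^0)-\ip{QZ(s_t)}{\pi^t}+\ip{b^t}{c^t-\nu}.
\end{align*}
Because $D(\pi^t,w^t)=D(c^t,\nu)\le\log(1/\min_j\nu_j)$, it follows that
\[
H(s_t)\le K-\ip{QZ(s_t)}{\pi^t}+\ip{b^t}{c^t-\nu}.
\]
Multiply by $\alpha_t$ and sum over $t<N$. Since $H$ is Lipschitz, the left side differs from $\int_0^sH$ by at most $Ks$. Likewise, $\sum_{t<N}\alpha_t\ip{QZ(s_t)}{\pi^t}$ differs from $\frac12\ip{Z(s)}{QZ(s)}$ by at most $Ks$.

For the remaining sum use \eqref{eq:integrator}, noting that $b^0=0$. The sequence $(\alpha_tb^t)_{t<N}$ has size and total variation at most $Ks$, by the two bounds on $b^t$ and monotonicity of $\alpha_t$. Summation by parts therefore bounds the multiplier terms by $Ks$. As $\delta^t$ is bounded, the clipping terms are at most
\[
(K+Cs)\sum_{1\le t<N}\alpha_t\|\delta^{t-1}\|_1\le Ks+C\alpha_0s\,\cE(s).
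\]
Thus $\int_0^sH\le-\frac12\ip{Z(s)}{QZ(s)}+s\,O(\Xi)$. By \eqref{eq:Zz}, $\frac12\ip{Z(s)}{QZ(s)}=s^2F(z(s))+s\,O(\Xi)$, which proves \eqref{eq:b3}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Each smallness requirement on $\alpha_0$ below depends only on $(F,\mu,\nu)$. By Proposition~\ref{prop:settle}, the run is settled and $\cE(s)\le K+C\alpha_0s$. By \eqref{eq:b1} and \eqref{eq:b2},
\[
H(s)\ge\tfrac12\cE(s)-K,\qquad s\,\phi(z(s))\le2\cE(s)+K .
\]
In particular $\limsup_s\phi(z(s))\le C\alpha_0<\eta_0$. For large $s$, Lemma~\ref{lem:deficit} then gives
\[
-s^2F(z(s))\le\tfrac1{10}s\,\cE(s)+Ks .
\]
Substituting in \eqref{eq:b3}, we find a constant $K_1$ such that, for all large $s$,
\[
\int_0^s\cE\le\bigl(\tfrac15+C\alpha_0\bigr)s\,\cE(s)+K_1s\le\tfrac13s\,\cE(s)+K_1s .
\]
Put $I(s)=\int_0^s\cE-\frac32K_1s$. The last inequality says that $3I\le sI'$ almost everywhere for large $s$. So $I(s)/s^3$ is eventually nondecreasing. It tends to zero because $\cE$ grows at most linearly. Hence $I(s)\le0$ for large $s$. As $\cE$ is nondecreasing, this gives $\sup_s\cE(s)\le\frac32K_1$. Finally, $d_t\le16e_t$.
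\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

Set $\rho_\star=1/\alpha_\star$. The steps of Algorithm~\ref{alg:main} are nonincreasing. Lemma~\ref{lem:coarse} gives $\sum_{k<t}d_k\le K(t+1)$, so $\rho_t\le K(t+1)$ and $\sum_t\alpha_t=\infty$. The results of Section~\ref{sec:analysis} therefore apply.

\textbf{(1)} If $\rho_0\ge\rho_\star$, Proposition~\ref{prop:finite} gives $\sum_td_t<\infty$. Suppose instead that $\beta>0$ and $\sum_td_t=\infty$. Then $\rho_{t_0}\ge\rho_\star$ for some $t_0$. Applying Proposition~\ref{prop:finite} to the run started at $(\pi^{t_0},v^{t_0})$ gives a contradiction. In both cases $\rho_\infty=\rho_0+\beta\sum_td_t<\infty$.

The squared marginal errors are summable by \eqref{eq:pinsker}. For large $t$ we have $c^{t+1}\ge\nu/2$. The matrices $w^{t+1}$ and $\pi^{t+1}$ have the same normalized columns, so the chain rule for KL divergence then gives $D(w^{t+1},w^t)\le2D(\pi^{t+1},w^t)$. The scalar inequality $\min\{a,b\}\log^2(a/b)\le2D(a,b)$ yields $\|R_t\|_{M_t}^2\le4\rho_\infty^2d_t$.

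\textbf{(2)} The function $\cE$ is bounded, so the run is settled by Proposition~\ref{prop:settle}, and $\Xi$ is bounded. By \eqref{eq:b1}, $H$ is bounded. Now \eqref{eq:b2} and \eqref{eq:b3} give
\[
r_{\rm feas}(Z(s)/s)\le K/s,\qquad\phi(z(s))\le K/s,\qquad F(z(s))\le K/s .
\]
Thus $\gap(z(s))=2F(z(s))+\phi(z(s))\le K/s$. Take $s=s_N\ge N/\rho_\infty$, for which $Z(s)/s=\bar\pi^N$. \qed

\subsection{Proof of Theorem~\ref{thm:conv}}

Let $\alpha=1/\rho_\infty$. By Theorem~\ref{thm:rate} and \eqref{eq:pinsker}, we have $\sum_t\|\delta^t\|_1<\infty$ and $c^t\to\nu$. The differences $\pi^t-w^t$, $\pi^{t+1}-\pi^t$ and $v^{t+1}-v^t$ tend to zero. Define
\[
r^t=\log\pi^t-\log\pi^{t+1}=\alpha_tQ\pi^t-u^t\oplus\bigl(v^t+\log(\nu/c^t)\bigr),
\]
where $u^t$ is the logarithm of the row scaling. On the compact set where $c^t\ge\nu/2$, the matrix $r^t$ is a continuous function of $(\pi^t,v^t,\alpha_t)$. Hence the sequence $(\pi^t,v^t,r^t)$ is bounded and its increments tend to zero. Let $\Omega$ be its set of accumulation points. Since $\pi^{t+1}=\pi^t\odot\exp(-r^t)$, every $(x,v,r)\in\Omega$ satisfies
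\begin{equation}\label{eq:omega}
x\in\cC,\qquad x\odot r=0,\qquad r=\alpha Qx-u\oplus v\quad\text{for some }u .
\end{equation}

\paragraph{Step 1: choice of an accumulation point.}
Choose $(x,v,r)\in\Omega$ that maximizes $|\supp x|+|\supp r|$. Put $S=\supp x$ and $J=\{(i,j):r_{ij}=0\}$, so that $S\subset J$. Let $U$ be a closed ball around this point on which the nonzero entries of $x$ and $r$ keep their signs and stay away from zero. By maximality, every point of $\Omega\cap U$ has the same sets $S$ and $J$.

Suppose that the sequence does not converge to $(x,v,r)$. After shrinking $U$, it leaves $U$ infinitely often. Since its increments vanish, there are index intervals $[t_k,t'_k]$, with $t_k\to\infty$, on which the sequence stays in $U$, such that the terms at $t_k$ tend to $(x,v,r)$ and the terms at $t_k'$ tend to some $(x',v',r')\in\Omega\cap\partial U$.

\paragraph{Step 2: the accumulated displacement.}
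Put
\[
Y_k=\sum_{t_k\le t<t_k'}\alpha_t(\pi^t-x).
\]
The row sums of $Y_k$ vanish. By \eqref{eq:integrator} and summation by parts, its column sums tend to $\alpha\,\nu\odot(v-v')$.

For $(i,j)\notin J$, the number $r^t_{ij}$ has a fixed sign and stays away from zero on $[t_k,t_k']$. So $\pi^t_{ij}$ increases or decreases at least geometrically there, and
\[
0\le(Y_k)_{ij}\le K\bigl(\pi^{t_k}_{ij}+\pi^{t_k'}_{ij}\bigr)\longrightarrow0 .
\]

Let $h=x'-x$. It lies in $\cT$ and is supported on $S$, so $\ip h{Qx}=0$ by \eqref{eq:omega}. Therefore
\[
\ip h{\log\pi^{t_k'}-\log\pi^{t_k}}=-\sum_{t_k\le t<t_k'}\alpha_t\ip h{Q\pi^t}=-\ip{Qh}{Y_k}.
\]
The left side tends to $\Lambda:=D(x,x')+D(x',x)$, and $\Lambda\ge\|h\|_1^2$. The properties of $Y_k$ now show that
\begin{equation}\label{eq:rigid}
\Lambda=\ip b{v'-v}_\nu\qquad\text{whenever }\alpha Qh=a\oplus b\text{ on }J .
\end{equation}

\paragraph{Step 3: two choices of potentials.}
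Both $r$ and $r'$ vanish on $J$. By \eqref{eq:omega}, the choice $b=v'-v$ is admissible in \eqref{eq:rigid}. So $\Lambda=\|v'-v\|_\nu^2$.

View $J$ as a bipartite graph. Up to an additive constant, the entries of $\alpha Qh$ are bounded by $\alpha L\|h\|_1$. Two columns in the same component are joined by a path with at most $2\min\{n,m\}$ edges. Taking alternating sums along the path shows that $b$ oscillates by at most $2\alpha L\min\{n,m\}\|h\|_1$ on each component. We may add a constant to $a$ and subtract it from $b$ on each component separately. This gives an admissible $b$ with $\|b\|_\infty\le\alpha L\min\{n,m\}\|h\|_1$. By \eqref{eq:rigid},
\[
\Lambda\le\alpha L\min\{n,m\}\,\|h\|_1\|v'-v\|_\nu\le\alpha L\min\{n,m\}\,\Lambda .
\]
Since $\alpha L\min\{n,m\}<1$, we get $\Lambda=0$. Then $x'=x$ and $v'=v$, and hence $r'=r$. This contradicts $(x',v',r')\in\partial U$. The sequence therefore converges to $(x,v,r)$.

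\paragraph{Step 4: stationarity.}
If $r_{ij}<0$ for some $(i,j)$, the positive sequence $\pi^t_{ij}$ would grow geometrically, which is impossible. So $r\ge0$. Since $\log w^t-\log\pi^t\to0$, we have $R_t\to R^\star:=r/\alpha$. By \eqref{eq:omega}, the matrix $R^\star$ lies in $\nabla F(x)+\cT^\perp$ and satisfies $R^\star\odot x=0$. For every $y\in\cC$ it follows that $\ip{\nabla F(x)}{y-x}=\ip{R^\star}{y}\ge0$. Thus $x^\star=x$ is stationary. \qed

\end{document}
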